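# On the Size of Perfect NMRFs for MAP Inference

Claude

*Autonomous unpublished manuscript*

**Abstract**

MAP inference in a Markov random field (MRF) reduces to a maximum weight stable set (MWSS) problem on a derived graph, the NMRF, and this problem is tractable when the NMRF is perfect. Existing characterizations of the binary pairwise models that yield perfect NMRFs allow each node to involve at most two variables. We remove this restriction and allow every reparameterization, over clusters of any size. The number of nodes needed is then governed by the balanced treewidth $t$ of the signed graph of the model. For $n$ variables, $(2n)^{2t+3}$ nodes always suffice, and some potentials require $2^{t^{\Omega(1)}}$. The lower bound is unconditional. Hence a class closed under signed minors has perfect NMRFs of polynomial size iff its balanced treewidth is bounded. Hence also there are planar models, solved exactly by the triplet LP relaxation, for which every perfect NMRF has $2^{n^{\Omega(1)}}$ nodes.

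## 1 INTRODUCTION

Binary pairwise Markov random fields (MRFs) are basic models in computer vision, statistical physics and machine learning. Such a model has variables $x_v\in\{-1,+1\}$, indexed by the $n$ vertices of a graph $G=(V,E)$. Each edge has a sign $\sigma_{uv}$, and is *associative* if $\sigma_{uv}=+1$ and *repulsive* if $\sigma_{uv}=-1$. A model is *valid* for this signed graph if its score has the form

$$f(x)=c+\sum_{v\in V}\eta_vx_v+\sum_{uv\in E}J_{uv}\sigma_{uv}x_ux_v,\qquad J_{uv}\ge 0. \tag{1}$$

*Maximum a posteriori* (MAP) inference is the NP-hard problem of maximizing $f$.

One approach writes $f$ as a sum of local rewards, and forms a graph with a node for each reward and an edge between incompatible rewards. This graph is a *nand Markov random field* (NMRF). A maximum weight stable set (MWSS) in it gives a MAP configuration, and if the graph is perfect, a MWSS can be found in time polynomial in its size. A score can be split into rewards in many ways. We ask when at least one of them gives a graph that is both perfect and small.

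### 1.1 RELATED WORK

The approach is due to Jebara (2009) and Sanghavi et al. (2009). In pseudo-Boolean optimization the NMRF is known as the conflict graph of a posiform (Boros & Hammer, 2002). Weller & Jebara (2013, Theorem 19) showed that a signed graph yields a perfect NMRF for all valid potentials iff each block is balanced or belongs to one of two families of triangles on a common base. Weller (2015) allowed singleton terms to be absorbed into edges, and enlarged the class to graphs in which each block is *almost balanced*, that is, balanced after deleting one vertex. In both papers a node involves at most two variables.

The LP relaxation on the triplet-consistent polytope (LP+TRI) is tight on all these models (Weller et al., 2016). More generally, it is tight whenever the suspension graph, which encodes singleton terms as edges to one extra vertex, has no odd-$K_5$ signed minor (Weller, 2016). These results do not say what the MWSS approach can do with larger clusters.

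Our width parameter is the signed form of bipartite treewidth, which goes back to Demaine et al. (2010). Jaffke et al. (2023) give dynamic programs for MWSS and maximum cut when it is bounded. They also report a grid theorem for it, for group-labelled graphs, due to Campbell, Gollin, Hendrey and Wiederrecht. Our Lemma 19 is a statement of that kind. We prove it because we need polynomial bounds, and claim no novelty for its qualitative content.

Our lower bound borrows three ideas: finding the correlation polytope in a face of another polytope (Fiorini et al., 2015), forming a clique minor from many long jumps across a grid (Robertson & Seymour, 1995), and removing long terms by a random restriction, as in circuit complexity.

### 1.2 CONTRIBUTION AND SUMMARY

Let $\mathrm{size}(G)$ be the least $s$ such that every model valid for $G$ has a perfect NMRF with at most $s$ nodes. The nodes may involve any sets of variables and may depend on the potentials. Our main result, Theorem 20, is that if $G$ has balanced treewidth $t$, then

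$$\mathrm{size}(G)\le(2n)^{2t+3}\qquad\text{and}\qquad t\le C\big(\log(2\,\mathrm{size}(G))\big)^{C},$$

where $C$ is an absolute constant. Logarithms are to base 2. The classes of Weller & Jebara (2013) and Weller (2015) have $t\le1$. The first inequality extends the approach to every fixed $t$. The second shows that, among classes closed under signed minors, no reparameterization extends it further (Corollary 21). To our knowledge, it is the first superpolynomial lower bound for the approach that covers all reparameterizations and needs no complexity assumption.

Section 2 gives background, and section 3 develops tools for binary MRFs of any order. In section 4 we prove the upper bound, and show that frustration forces nodes that link distant variables. Section 5 uses such nodes to prove the lower bound for a family of grids. Section 6 finds these grids in every graph of large balanced treewidth and gives the characterization.

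## 2 BACKGROUND

### 2.1 TERMS FROM GRAPH THEORY

An edge $uv$ is *satisfied* by $x$ if $x_ux_v=\sigma_{uv}$, and *violated* otherwise. The sign of a path or cycle is the product of its edge signs. A negative cycle is *frustrated*, and a graph with no such cycle is *balanced*. *Flipping* a vertex $v$ replaces $x_v$ by $-x_v$ and reverses the signs of its edges. A graph is balanced iff flips can make all its edges associative (Harary, 1953). A *block* is a maximal connected subgraph with no cut vertex of its own.

A signed graph $H$ is a *signed minor* of $G$ if, after flips, $G$ contains disjoint trees $T_v$ of associative edges, one for each $v\in V(H)$, such that for each edge $uv$ of $H$ an edge of the same sign joins $T_u$ to $T_v$.

A *balanced decomposition* of $G$ is a tree decomposition with bags $B_\tau$, together with *apex sets* $S_\tau\subseteq B_\tau$, such that:

- each $G[B_\tau\setminus S_\tau]$ is balanced;
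- $|(B_\tau\cap B_{\tau'})\setminus S_\tau|\le1$ whenever $\tau'$ is a neighbor of $\tau$.

Its *width* is $\max_\tau|S_\tau|$. The *balanced treewidth* $\mathrm{btw}(G)$ is the least width of such a decomposition. It is at most the treewidth plus one. It is at most 1 if every block is almost balanced, as one sees by taking the blocks as bags.

### 2.2 FURTHER TERMS

This subsection is used only in section 6.

A $d\times d$ *mesh* is a union of $d$ disjoint paths (*rows*) and $d$ disjoint paths (*columns*), such that each row meets each column in a path (a *crossing*), and contracting the crossings gives a subdivided $d\times d$ grid with these rows and columns. Every wall is a mesh. Any two or more rows and two or more columns span a submesh, obtained by trimming each to the part from its first crossing to its last. Pruning pendant paths from a mesh leaves a 2-connected graph, its *core*.

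A *separation* is a pair $(A,B)$ with $A\cup B=V$ and no edge between $A\setminus B$ and $B\setminus A$. Its *order* is $|A\cap B|$. A *tangle of order $\theta$* declares one side of each separation of order less than $\theta$ to be *small*, so that the subgraphs induced by three small sides never cover $G$.

**Theorem 1** (Chekuri & Chuzhoy, 2016; in this form, Kawarabayashi et al., 2020, section 14). *There is an integer $C_1$ such that, for $d\ge3$ and any tangle of order at least $d^{C_1}$, there is a $d\times d$ mesh no row of which lies in the small side of a separation of order less than $d$.*

An *$A$-path* is a path with distinct ends in $A$ and no other vertex in $A$.

**Theorem 2** (Chudnovsky et al., 2006a). *For any vertex set $A$ of a signed graph and any $p\ge1$, either there are $p$ vertex-disjoint negative $A$-paths, or some set of at most $2p-2$ vertices meets every negative $A$-path.*

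In an unbalanced 2-connected graph, any two vertices are joined by paths of both signs. To see this, link them to a frustrated cycle by Menger's theorem.

### 2.3 PROPERTIES OF PERFECT GRAPHS

A graph is *perfect* if in each induced subgraph the chromatic number equals the clique number. An *odd hole* is an induced cycle of odd length at least 5, and an *odd antihole* is the complement of one.

**Theorem 3** (Lovász, 1972). *Substituting a perfect graph for a vertex of a perfect graph preserves perfection.*

**Theorem 4** (Chudnovsky et al., 2006b). *The perfect graphs are exactly those with no odd hole and no odd antihole.*

Let $\mathrm{STAB}(N)$ be the convex hull of the incidence vectors of the stable sets of a graph $N$. Let $\mathrm{QSTAB}(N)$ be the set of nonnegative vectors whose sum over each clique is at most 1. The *extension complexity* of a polytope is the least number of facets of a polytope that maps affinely onto it. It does not increase on taking faces or affine images.

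**Theorem 5** (Chvátal, 1975). *If $N$ is perfect then $\mathrm{STAB}(N)=\mathrm{QSTAB}(N)$.*

**Theorem 6** (Yannakakis, 1991; see Aprile & Faenza, 2018, Theorem 3). *For $s\ge2$ and any graph $N$ with at most $s$ vertices, there is a polytope $Q$ of extension complexity $2^{O(\log^2s)}$ with $\mathrm{STAB}(N)\subseteq Q\subseteq\mathrm{QSTAB}(N)$.*

**Theorem 7** (Kaibel & Weltge, 2015). *The correlation polytope $\mathrm{COR}(m)=\mathrm{conv}\{yy^{\top}:y\in\{0,1\}^m\}$ has extension complexity at least $1.5^m$.*

### 2.4 MAP REDUCTION TO MWSS

A *node* $\alpha$ is an assignment of values to a nonempty set of variables. Its *order* is the number of these variables, and an *snode* is a node of order 1. Let $[\alpha](x)$ be 1 if $x$ agrees with $\alpha$, and 0 otherwise. Two assignments *conflict* if they give some variable different values. We regard any set of nodes as a graph whose edges are the conflicts.

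An *NMRF for $f$* is a set $N$ of nodes with weights $w_\alpha>0$ such that, for a constant $c$,

$$f(x)=c+\sum_{\alpha\in N}w_\alpha[\alpha](x)\quad\text{for all }x. \tag{2}$$

A set of nodes is stable iff some configuration agrees with all of them. So any configuration that agrees with a MWSS maximizes $f$.

### 2.5 REPARAMETERIZATIONS AND PRUNING

A *reparameterization* writes $f$ as a sum of potentials on clusters of variables. Subtracting the minimum from each potential, and pruning the settings of weight zero, gives an expression (2). Thus our definition covers the pruned NMRF of every reparameterization. A single cluster containing all variables gives a clique, so a perfect NMRF always exists.

Let $\mathrm{ord}(G)$ be the least $k$ such that every model valid for $G$ has a perfect NMRF whose nodes have order at most $k$.

Requiring $J_{uv}>0$ in (1) would change neither $\mathrm{size}(G)$ nor $\mathrm{ord}(G)$. Indeed, there are finitely many sets of nodes, and the functions that one set represents with nonnegative weights form a closed cone.

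## 3 NEW RESULTS FOR ALL BINARY MRFS

Call a set of nodes on variables $V$ *good* if it is perfect and contains all snodes on $V$. We shall use the following observation. Suppose an odd hole meets two disjoint sets that are completely joined to each other. Then its nodes in these sets form a path on two or three nodes, since the hole has maximum degree 2 and no cycle of length 3 or 4.

The first lemma is the binary case of Theorem 7 of Weller & Jebara (2013). We include a short proof.

**Lemma 8.** *If $N_A$ and $N_B$ are good sets on $V_A$ and $V_B$, and $|V_A\cap V_B|\le1$, then $N_A\cup N_B$ is good.*

*Proof.* We may assume $V_A\cap V_B=\{v\}$. Adding to $N_A$ the nodes of $N_B$ that involve $v$ amounts to substituting a perfect graph for each snode of $v$. By Theorem 3 and symmetry, any odd hole or antihole therefore contains nodes $\alpha\in N_A$ and $\beta\in N_B$ that do not involve $v$.

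These two nodes are nonadjacent and have no common neighbor, which rules out an antihole. Since a hole is connected, both values of $v$ must occur in it. By the observation, its nodes that do not involve $v$ then form a path. But no such path joins $\alpha$ to $\beta$. Now apply Theorem 4. □

**Lemma 9** (Conditioning). *Let $N$ be good on $V$ and let $u\notin V$. Let $N'$ consist of all snodes on $V\cup\{u\}$, together with both extensions to $u$ of each node of $N$. Then $N'$ is good, and $|N'|\le3|N|+2$.*

*Proof.* The size bound holds because $N$ contains the snodes on $V$. Let $N^+$ and $N^-$ be the nodes of $N'$ with $u=+1$ and $u=-1$. Deleting either set leaves a copy of $N$ with each snode duplicated, plus an isolated node. This is perfect by Theorem 3. Hence any odd hole or antihole meets both $N^+$ and $N^-$, which are completely joined.

In a hole, the remaining nodes form a path of at least two snodes. So they are the two snodes of one variable $v$. Their other neighbors on the hole conflict on $v$, giving a 4-cycle, a contradiction.

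An antihole on 5 nodes is a hole, so consider one on at least 7 nodes. Its complementary cycle has no edge between $N^+$ and $N^-$, and so contains two nonconsecutive snodes on $V$. These conflict, hence are the two snodes of one variable. Some other node is consecutive to neither, and so conflicts with both, which is impossible. □

### 3.1 EXACT NMRFS

The lower bound uses a consequence of perfection that passes to minors. For a partial assignment $z$, let $N_z$ be the set of nodes of $N$ that do not conflict with $z$. For a configuration $x$ extending $z$, put $\chi(x)=([\alpha](x))_{\alpha\in N_z}$. Then $\chi(x)\in\mathrm{STAB}(N_z)$ and $f(x)=c+w\cdot\chi(x)$.

Call an NMRF *exact* if, for every $z$, every maximizer of $w\cdot p$ over $\mathrm{QSTAB}(N_z)$ is a convex combination of such vectors $\chi(x)$. The configurations that occur then maximize $f$ among the extensions of $z$.

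**Lemma 10.** *Let $N$ be an exact NMRF for $f$ with at most $s$ nodes, $s\ge2$. Suppose the variables left unassigned by $z$ are partitioned into sets $W_1,\dots,W_m$ such that:*

1. *the extensions of $z$ that maximize $f$ are exactly those that are constant on each $W_a$;*
2. *for all $a<b$, some node $\alpha_{ab}\in N_z$ involves exactly two unassigned variables, one in $W_a$ and one in $W_b$.*

*Then $m=O(\log^2s)$.*

*Proof.* Extend $z$ by a constant value on $W_m$ that agrees with $\alpha_{am}$ for a set $I$ of at least $(m-1)/2$ indices $a$. Apply Theorem 6 to the new $N_z$, and let $F$ be the face of $Q$ on which $w\cdot p$ is maximal. By exactness, $F$ is the convex hull of the $\chi(x)$ with $x$ constant on each $W_a$.

Encode the value on $W_a$ by $y_a\in\{0,1\}$. For $a\in I$, coordinate $\alpha_{am}$ of $\chi(x)$ is $y_a$ or $1-y_a$. For $a<b$ in $I$, coordinate $\alpha_{ab}$ is $\pm y_ay_b$ plus an affine function of $y_a$ and $y_b$. So an affine map takes $F$ onto $\mathrm{COR}(|I|)$. Theorem 7 gives $1.5^{(m-1)/2}\le2^{O(\log^2s)}$. □

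## 4 NEW RESULTS FOR BINARY PAIRWISE MRFS

Say that a good set *serves* $G$ if every model valid for $G$ can be written as in (2), using these nodes with nonnegative weights. Pruning then gives a perfect NMRF for each model.

**Theorem 11.** *If $\mathrm{btw}(G)\le t$, then $G$ is served by a good set of at most $(2n)^{2t+3}$ nodes, each of order at most $t\log(2n)+2$.*

*Proof.* We use three constructions.

(a) Suppose $G$ is balanced, and flip so that all edges are associative. Take all snodes, and the node $(x_u=x_v=+1)$ for each edge $uv$. This set is bipartite and has at most $2n^2$ nodes. It serves $G$ because $x_ux_v=4[x_u=x_v=+1]-x_u-x_v-1$.

(b) If $G$ is the union of two graphs sharing at most one vertex, then the union of sets serving them serves $G$, by Lemma 8.

(c) If $N$ serves $G-u$, then the set $N'$ of Lemma 9 serves $G$. Indeed, fixing $x_u$ in (1) leaves a model valid for $G-u$, and the snodes of $u$ account for the two constants.

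Take a balanced decomposition of width at most $t$. If a bag is contained in a neighboring bag, delete it and attach its other neighbors to that bag. This preserves the definition, so we may assume there are at most $n$ bags.

We show by induction on $b$ that a graph with at most $n$ vertices, and such a decomposition with $b$ bags, is served by at most $2n^2b(2b)^{2t}$ nodes of order at most $t\log(2b)+2$. Choose $\tau$ so that each branch of the tree at $\tau$ has at most $b/2$ bags. Then $G-S_\tau$ is obtained from the balanced graph $G[B_\tau\setminus S_\tau]$ by attaching one graph for each branch, each along at most one vertex. Each attached graph inherits a decomposition from its branch.

By (a), (b) and induction, $G-S_\tau$ is served by at most $2n^2b\cdot b^{2t}$ nodes of order at most $t\log b+2$. Now apply (c) at most $t$ times. Each application multiplies the size bound by at most 4 and adds 1 to the order. □

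We turn to the tools for the converse.

**Lemma 12.** *Let $H$ be a signed minor of $G$. Every model valid for $H$ has an exact NMRF with at most $\mathrm{size}(G)$ nodes, and an exact NMRF whose nodes have order at most $\mathrm{ord}(G)$.*

*Proof.* Let $f$ be valid for $H$, and take trees $T_v$ as in section 2.1. Define a model $F$ valid for $G$ as follows. Place the singleton term of $v$ on one vertex of $T_v$, and each edge term on the corresponding edge of $G$. Add $R(y_ay_b-1)$ for each tree edge $ab$, where $R$ is large.

Consider only configurations $y$ that are $+1$ outside the trees. Call $y$ *regular* if it is constant on each tree. Regular configurations correspond to configurations of $H$, and $F=f$ on them. Choose $R$ so that $F(y)<\min f$ for all other $y$.

Let $N$ be any perfect NMRF for $F$. A node that agrees with some regular configuration induces an assignment to variables of $H$, its *trace*. Give each nonempty trace the total weight of the nodes inducing it, and absorb empty traces into the constant. This gives an NMRF $\bar N$ for $f$, with no more nodes and no larger order than $N$. We show that it is exact.

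Fix $z$, and let $\mu$ be the maximum of $f$ over its extensions. Let $\bar p$ be a maximizer over $\mathrm{QSTAB}(\bar N_z)$. Its value, including the constant, is at least $\mu$. Let $N'$ be the nodes of $N$ that agree with some regular extension of $z$. Define $p$ on $N'$ by giving each node the value of $\bar p$ at its trace, or 1 if the trace is empty.

Conflicting nodes of $N'$ have conflicting traces, so $p\in\mathrm{QSTAB}(N')$. By Theorem 5, $p$ is a convex combination of stable sets. Each such set $I$ agrees with a configuration $y$ that follows $z$ on the assigned trees, and

$$c+w(I)\le F(y)\le\mu.$$

Since $p$ has the same value as $\bar p$, equality holds for every $I$ that occurs. So $y$ is regular and, as all weights are positive, $I$ contains every node that agrees with $y$. Passing to traces expresses $\bar p$ as required. □

For four sets $A_1,\dots,A_4$, with indices taken modulo 4, call $A_j$ and $A_{j+2}$ *opposite*.

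**Lemma 13.** *Let $N$ be an exact NMRF for a model $f$ on $G$. Suppose the set $U$ of variables left unassigned by $z$ is partitioned into $A_1,\dots,A_4$, and that:*

1. *on extensions of $z$, we have $f(x)=c'+\sum_{uv\in E(G[U])}\sigma_{uv}x_ux_v$;*
2. *$G[U]$ is unbalanced and has no edge between opposite sets;*
3. *some configuration $x^\circ$ of $U$ violates exactly the edges between $A_4$ and $A_1$.*

*Then some node of $N_z$ involves variables from two opposite sets.*

*Proof.* Suppose not. For $\varepsilon\in\{\pm1\}^4$, let $x(\varepsilon)$ be the extension of $z$ that equals $\varepsilon_jx^\circ$ on $A_j$. For each $\alpha\in N_z$, the function $[\alpha](x(\varepsilon))$ lies in the span of the monomials $1$, $\varepsilon_j$ and $\varepsilon_j\varepsilon_{j+1}$. Define a linear functional $L$ on this span by

$$L(1)=L(\varepsilon_1\varepsilon_2)=L(\varepsilon_2\varepsilon_3)=L(\varepsilon_3\varepsilon_4)=1,\quad L(\varepsilon_4\varepsilon_1)=-1,\quad L(\varepsilon_j)=0.$$

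For each $j$, on those monomials that involve only $\varepsilon_{j-1},\varepsilon_j,\varepsilon_{j+1}$, the functional $L$ is an expectation. The distribution is uniform on the two sign patterns that give $\varepsilon_{j-1}\varepsilon_j$ and $\varepsilon_j\varepsilon_{j+1}$ their prescribed values. In particular $p_\alpha=L([\alpha](x(\varepsilon)))$ is nonnegative.

Consider a clique of $N_z$ with at least two nodes. Each of its nodes meets one $A_j$ or two consecutive ones, and any two of its nodes meet a common $A_j$. Since a 4-cycle has no triangle, all of them meet a common $A_j$. Their indicators sum to at most 1 pointwise, so the expectation for this $j$ shows that their $p$ values sum to at most 1. Hence $p\in\mathrm{QSTAB}(N_z)$.

By conditions 1 and 3, $c+w\cdot p=L(f(x(\varepsilon)))=c'+|E(G[U])|$. Every extension of $z$ has a smaller score, because $G[U]$ is unbalanced. This contradicts exactness. □

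## 5 EARED GRIDS NEED LARGE NMRFS

We build a grid with many frustrated cycles. Lemma 13 supplies a node that jumps across each of them. We then connect the ends of these jumps to form the sets required by Lemma 10.

### 5.1 CONSTRUCTION

For a positive integer $q$, put

$$m=q^3,\qquad k=300q,\qquad r=(4k+1)m^2,\qquad \ell=6km^2.$$

Take a rectangular grid of associative edges with $3r+2$ *row bands* and $12r+1$ *column bands*. A band consists of $\ell$ consecutive rows or columns. Rows are numbered from the top and columns from the left, starting at 1. A *cell* $(y,a)$ is the intersection of row band $y$ with column band $a$.

Split the column bands other than the last into $2r$ consecutive *groups* of six. Split the row bands other than the first and last into $r$ consecutive groups of three. In each column group, the top left vertex of the second band is a *root*.

Choose any perfect matching of the $2r$ roots, and add its edges as repulsive edges. These are the *ears*, numbered $1,\dots,r$. Finally, attach $4r$ pairs of pendant vertices, called *controls*, to each grid vertex by associative edges. At each grid vertex, four pairs are reserved for each ear. The controls reserved for ear $i$, over all grid vertices, are the *$i$-controls*.

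We call the result a *$q$-eared grid* $H$. Its number of vertices is polynomial in $q$. Consider the model

$$f_H(x)=\sum_{\text{grid edges }uv}x_ux_v-\sum_{\text{ears }uv}x_ux_v+\frac12\sum_{\text{pendant edges }uv}x_ux_v .$$

An assigned pair of controls contributes $-1$, $0$ or $+1$ to the coefficient of its grid vertex. We call this coefficient, after an assignment, the *field* at the vertex.

Let ear $i$ have roots in column bands $a_i<b_i$, and let $y_i$ be the middle band of the $i$th row group. The *route* of $i$ is the union of the cells running down band $a_i$ from the top to $y_i$, along $y_i$ to $b_i$, and back up to the top. Divide it into four *arcs*:

$$A_2=(y_i,a_i+1),\quad A_3=(y_i,a_i+2),\quad A_4=(y_i,a_i+3),\quad A_1=\text{the rest}.$$

The *territory* of $i$ is the union of its row group and its two column groups. It contains the route, and every cell that shares a side or corner with the route. Each grid vertex lies in at most two territories.

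### 5.2 RESULTS

**Lemma 14.** *Let $I$ be a set of $m^2$ ears. For each $i\in I$, let $Z_i$ be a set of at most $k$ grid vertices that meets two opposite arcs of route $i$ and misses the territory of every other ear in $I$. Then there are disjoint connected sets $W_1,\dots,W_m$ of grid vertices such that:*

1. *no edge joins two of them, and no ear has both ends in their union;*
2. *for all $a<b$, some $Z_i$ meets their union in exactly two vertices, one in $W_a$ and one in $W_b$.*

*Proof.* Call a row or column *free* if its number is even and it misses every $Z_i$. Each band has at least $\ell/2-km^2\ge10m^2$ free lines. Let $\Lambda$ be the grid whose vertices are the intersections of free rows with free columns, and whose edges are the segments between consecutive intersections. Vertex-disjoint subgraphs of $\Lambda$ give disjoint, nonadjacent vertex sets of $H$.

*Frames and stubs.* For each $i\in I$, choose two vertices of $Z_i$ in opposite arcs. Call the one in $A_2$ or $A_3$ *inner*, and the other *outer*. The *frame* of a chosen vertex is the 4-cycle of $\Lambda$ that surrounds it. If the vertex is above the first free row, its frame is instead the edge of $\Lambda$ directly below it.

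The cell of a chosen vertex contains a free row, so a vertical segment inside the cell joins the vertex to its frame. Shorten this segment so that it still reaches the frame and contains exactly one vertex of $Z_i$. Call the result a *stub*. It misses every other $Z_j$, and it meets or is adjacent to $\Lambda$ only in its frame.

The cells of any two chosen vertices are separated by a whole band. If one of the two is inner, they are separated by a whole column band. For vertices of the same ear this follows from the definition of the arcs, and for different ears from the hypothesis on territories. So any two frames are separated by at least $9m^2$ rows or $9m^2$ columns of $\Lambda$, and by columns if one of them is inner.

*Linking the outer frames.* From now on, rows and columns are those of $\Lambda$. Let $\beta_1,\dots,\beta_m$ be the last $m$ rows, from top to bottom. Let $\kappa_0,\dots,\kappa_m$ be the last $m+1$ columns, from left to right. The *tower* of an inner frame consists of its two columns and the $m$ columns on either side, from $m$ rows above the frame down to the bottom. The towers are disjoint, and they miss the first row band and the last column band.

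Let $\Lambda'$ be $\Lambda$ without the towers, the rows $\beta_1,\dots,\beta_m$ and the columns $\kappa_1,\dots,\kappa_m$. Contract each outer frame to a vertex. We claim that $\Lambda'$ has $m^2$ disjoint paths from the outer frames to $\kappa_0$.

Let $X$ be a set of fewer than $m^2$ vertices. Before contraction, it meets fewer than $2m^2$ rows and fewer than $2m^2$ columns. Extend each outer frame by a horizontal path across the next $2m^2$ columns to its right. The extended frames are disjoint, and the columns they cross miss all towers. Some extended frame avoids $X$, and so does one of the columns it crosses. That column leads to a row of the first band that avoids $X$, and this row leads to $\kappa_0$. So $X$ is not a separator, and Menger's theorem proves the claim. We may assume each path meets $\kappa_0$ only at its end.

*Forming the sets.* Cut the part of $\kappa_0$ in $\Lambda'$ into $m$ intervals, each containing $m$ path ends, and number them from the bottom. Let $W_a$ initially consist of:

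- interval $a$, with its $m$ paths and their outer frames;
- a path that runs right from this interval to $\kappa_a$, down to $\beta_a$, and then left along $\beta_a$ to the first column.

The latter paths are nested, so these are disjoint connected subgraphs of $\Lambda$.

For the pairs $a<b$, choose distinct ears $i(a,b)\in I$ such that the outer frame of $i(a,b)$ lies in $W_a$. Make the following change inside the tower of $i(a,b)$. For each $e<b$, divert $\beta_e$ over the inner frame along an arch. The arch goes up the column at distance $b-e$ to the left of the frame, along the row at distance $b-e$ above it, and down the column at distance $b-e$ to its right. These arches are nested and disjoint. Now add the inner frame to $W_b$, with a vertical path from it down to $\beta_b$. This path crosses each $\beta_e$ with $e<b$ only in the part that was removed. So the sets remain disjoint and connected.

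Finally, add the two stubs of each $i(a,b)$ to the sets containing their frames. This creates no edge between different sets, and it gives property 2. The top row is not free, so a root can occur only on an outer stub of its own ear. Hence at most one end of each ear is used. □

**Theorem 15.** *There is $q_0$ such that, for $q\ge q_0$ and every $q$-eared grid $H$, every exact NMRF for $f_H$ has more than $2^q$ nodes.*

*Proof.* Suppose $N$ is an exact NMRF with at most $2^q$ nodes. Take $q$ large enough that $r\le2^q$.

*Step 1: a random restriction for each ear.* Choose a random configuration $z$. Grid vertices are uniform, and each pair of controls is $(+1,-1)$ or $(-1,+1)$ with equal probability. Divide each cell into $3\times3$ *tiles*, and *mark* one uniformly random vertex of each tile. All choices are independent.

Let $U_i$ consist of the unmarked vertices of route $i$ and the two roots of $i$. Let $z_i$ assign all variables outside $U_i$ as $z$ does, with one exception: at each vertex of $U_i$, reset the $i$-controls to make the field zero. This is possible because the assigned grid neighbors contribute an integer in $[-4,4]$.

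Consider a node $\alpha$ that involves more than $k$ variables other than $i$-controls. These lie in more than $k/9$ tiles and control pairs, of which at most two contain a root of $i$. In each of the others, pick one variable of $\alpha$. A picked control disagrees with $z_i$ with probability $1/2$. A picked grid vertex is marked and disagrees with $z$ with probability $1/18$. These events are independent, so

$$\Pr(\alpha\in N_{z_i})\le(17/18)^{k/9-2}<4^{-q}.$$

By a union bound over nodes and ears, we can fix an outcome in which, for every $i$, each node of $N_{z_i}$ involves at most $k$ variables other than $i$-controls.

*Step 2: a jump for each ear.* A tile stays connected when one vertex is removed, and at least one of the three edges between neighboring tiles survives. So grid edges connect the two roots within $U_i$, and the ear makes $H[U_i]$ unbalanced. There is no edge between opposite arcs.

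Let $x^\circ$ be $+1$ on the vertices of $U_i$ in column bands up to $a_i+3$, and $-1$ on the others. It satisfies the ear and violates exactly the edges between $A_4$ and $A_1$. Lemma 13 therefore gives a node $\alpha_i\in N_{z_i}$ that meets two opposite arcs.

*Step 3: compatible jumps.* For $j\ne i$, draw an arrow from $i$ to $j$ if $\alpha_i$ involves a $j$-control or a vertex in the territory of $j$. By Step 1, each outdegree is at most $2k$. So every subgraph has a vertex of degree at most $4k$, and the ears can be properly colored with $4k+1$ colors. Hence there is a set $I$ of $m^2$ ears with no arrows between them.

The node $\alpha_i$ agrees with $z$ outside route $i$ and the $i$-controls. For distinct $i,j\in I$, a variable shared by $\alpha_i$ and $\alpha_j$ lies in neither route, and is neither an $i$-control nor a $j$-control. So these nodes do not conflict.

*Step 4: the contradiction.* Apply Lemma 14 with $Z_i$ the set of grid vertices involved in $\alpha_i$. We define an assignment $z^*$ to all variables outside $W_1\cup\dots\cup W_m$. First assign the grid vertices, and every control pair that meets some $\alpha_i$ with $i\in I$, in agreement with all these nodes.

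At any one grid vertex, at most $m^2(k+8)$ pairs have now been assigned. So the field at a vertex of some $W_a$ is an integer of absolute value at most $m^2(k+8)+4$. Since $4r\ge2m^2(k+8)+4$, the remaining pairs can be set to make it zero. Assign all other controls arbitrarily.

On extensions of $z^*$, the score is a constant plus $\sum x_ux_v$ over the grid edges inside the sets $W_a$. These sets are connected, so the maximizers are exactly the configurations constant on each $W_a$. Each $\alpha_i$ with $i\in I$ lies in $N_{z^*}$. Lemma 10 now gives $q^3=m=O(q^2)$, which is false for large $q$. □

## 6 WHICH BINARY PAIRWISE MRFS YIELD SMALL PERFECT NMRFS

It remains to show that a graph of large balanced treewidth has a large eared grid as a signed minor. Fix $q$, keep the notation of section 5.1, and put

$$g=2r+(8r+1)(12r+1)\ell,\qquad h=20rg,\qquad d=30h^2,\qquad\theta=d^{C_1}.$$

All of these are polynomial in $q$.

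**Lemma 16.** *A $g\times g$ grid of associative edges, with $r$ further disjoint repulsive edges whose ends lie in its top row, has a $q$-eared grid as a signed minor.*

*Proof.* Below the first $2r$ rows, represent each vertex of the grid of section 5.1 by a square of side $8r+1$. The top row and left column of the square form its tree. The other $8r$ vertices of its second row are the controls. Trees of neighboring squares are adjacent.

Within the first $2r$ rows, link the $2r$ ends of the repulsive edges by disjoint paths to $2r$ vertices, one directly above the square of each root. Menger's theorem applies because any set of fewer than $2r$ vertices misses a row, a column containing an end, and a column containing a target. Add these paths to the trees of the roots. □

The next lemma follows an idea of Thomassen (1988).

**Lemma 17.** *Every signed $d\times d$ mesh contains a balanced $2h\times2h$ mesh whose crossings are those of $2h$ rows and $2h$ columns of the original, in the same arrangement.*

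*Proof.* We may assume that every submesh spanned by $2h$ consecutive rows and $2h$ consecutive columns is unbalanced. Take the submesh spanned by the rows and columns numbered $10h,20h,\dots,20h^2$. Flip so that all edges within its crossings are associative.

For each segment between consecutive crossings, take a submesh of the original on $2h$ consecutive rows and columns, centered at the middle of the segment. These submeshes are disjoint, and each meets no other segment or chosen crossing. The core of each is 2-connected and unbalanced. So we may reroute the segment, between its first and last vertices in this core, to make it positive. The resulting mesh is balanced. □

The minimal choice of paths in the next proof is a standard device; see Geelen et al. (2009).

**Lemma 18.** *Suppose $G$ has no $q$-eared grid as a signed minor, and contains a balanced $2h\times2h$ mesh. For $1\le j\le h$, let $v_j$ be a vertex in the crossing of row $h+j$ and column $j$. Then there is a set $S$ of at most $12r$ vertices such that some balanced block of $G-S$ contains more than $12r+1$ of the $v_j$.*

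*Proof.* Flip so that all edges of the mesh are associative, and let $A=\{v_1,\dots,v_h\}$. For $|S|\le12r$, let $K_S$ be the core of the submesh spanned by those of rows $h+1,\dots,2h$ and columns $1,\dots,h$ that miss $S$. It contains $v_j$ whenever the row and column of $v_j$ miss $S$, and the row is not the first or last row used. So $K_S$ contains all but at most $2|S|+2$ vertices of $A$. Apply Theorem 2 with $p=6r$.

*Case 1: a set $S$ of at most $12r$ vertices meets all negative $A$-paths.* The block of $G-S$ containing $K_S$ has at least $h-24r-2>12r+1$ vertices of $A$. If it were unbalanced, it would contain a negative path between two of them, and hence a negative $A$-path. So it is balanced, as required.

*Case 2: there are $6r$ disjoint negative $A$-paths.* We derive a contradiction. For $j\le h$, let $T_j$ be column $j$ together with the row segments to its right, up to but excluding column $j+1$. These are disjoint trees, and $T_j\cap A=\{v_j\}$. Choose the $6r$ paths to use as few edges outside these trees as possible.

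If $v_j$ is not an end of a path, then all the paths miss $T_j$. Otherwise, follow $T_j$ from $v_j$ to the first vertex $u$ on one of the paths. This vertex splits that path into a positive part and a negative part. The positive part ends in another tree, so it uses an edge outside the trees. Replacing it by the path in $T_j$ from $u$ to $v_j$ contradicts the choice.

At most $12r$ of the $v_j$ are ends, and $h\ge(12r+1)g+12r$. So the paths miss $g$ consecutive trees. Let $D$ be the $g\times g$ submesh spanned by their columns and rows $h-g+1,\dots,h$. Let $A'$ consist of the $g$ vertices at which these columns leave $D$ downward, and put $G'=G-(V(D)\setminus A')$. Then $G'$ contains the $6r$ paths and every $K_S$.

Suppose a set $S'$ of at most $2r-2$ vertices meets all negative $A'$-paths in $G'$. At most $3|S'|+2<6r$ of our paths meet $S'$ or have an end outside $K_{S'}$. So some negative path of $G'-S'$ joins two vertices of $K_{S'}$, and the block of $G'-S'$ containing $K_{S'}$ is unbalanced.

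Two of the $g$ columns miss $S'$, and they give disjoint paths from $A'$ to this block. Joining them inside the block, with the appropriate sign, gives a negative path between two vertices of $A'$. It contains a negative $A'$-path that misses $S'$, a contradiction.

By Theorem 2, $G'$ therefore has $r$ disjoint negative $A'$-paths. They meet $D$ only at their ends. Contract $D$ to a grid and each path to a repulsive edge, and turn the grid upside down. Lemma 16 gives a $q$-eared grid, contrary to hypothesis. □

We pass to a decomposition by the recursion of Robertson & Seymour (1991).

**Lemma 19.** *If $G$ has no $q$-eared grid as a signed minor, then $\mathrm{btw}(G)\le4\theta$.*

*Proof.* We show by induction on $|V|$ that, for every $Z\subseteq V$ with $|Z|\le3\theta-2$, there is a balanced decomposition of width at most $4\theta$ in which some apex set contains $Z$. If $|V|\le4\theta$, use one bag with every vertex an apex. Otherwise enlarge $Z$ to size exactly $3\theta-2$. For a separation $(A,B)$, put

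$$Z_A=(Z\cap A)\cup(A\cap B),\qquad Z_B=(Z\cap B)\cup(A\cap B).$$

*Case 1: some separation of order less than $\theta$ has $|Z_A|,|Z_B|<|Z|$.* Then $A$ and $B$ are proper subsets of $V$. Apply induction to $(G[A],Z_A)$ and $(G[B],Z_B)$. Join the two bags whose apex sets contain $Z_A$ and $Z_B$ to a new bag $Z\cup(A\cap B)$, all of whose vertices are apices.

*Case 2: there is no such separation.* If $|Z_B|\ge|Z|$, then $|Z\cap A|\le|A\cap B|$. So each separation of order less than $\theta$ has a side with fewer than $\theta$ vertices of $Z$. Three such sides cannot cover $Z$, so declaring them small defines a tangle.

Take the mesh of Theorem 1. For a separation $(A,B)$ of order less than $d$, any row meeting the small side must meet $A\cap B$. So the small side meets at most $|A\cap B|$ rows. By Lemmas 17 and 18, there are a set $S$ with $|S|\le12r$ and a balanced block of $G-S$ whose vertex set $Y$ meets more than $12r+1$ rows.

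Let $D$ be the vertex set of a component of $G-(S\cup Y)$, and let $\partial D$ be its set of neighbors. Since $Y$ spans a block of $G-S$, the set $\partial D$ has at most one vertex outside $S$. So the separation $(D\cup\partial D,\,V\setminus D)$ has order at most $12r+1$. Its second side contains $Y$, and so is not small. Hence $|Z\cap D|<\theta$.

Apply induction to $G[D\cup\partial D]$ with the set $Z_D=(Z\cap D)\cup\partial D$, which has fewer than $2\theta$ vertices. For each $D$, join the bag whose apex set contains $Z_D$ to one new bag $Z\cup S\cup Y$, with apex set $Z\cup S$. The two bags intersect in $Z_D$, which has at most one vertex outside $Z\cup S$. This is the required decomposition. □

We can now state the characterization.

**Theorem 20.** *There is an absolute constant $C$ such that the following hold for every signed graph $G$ with $n\ge1$ vertices and $\mathrm{btw}(G)=t$.*

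1. *$\mathrm{size}(G)\le(2n)^{2t+3}$ and $\mathrm{ord}(G)\le t\log(2n)+2$. One perfect set of nodes, containing all snodes, achieves both bounds for all valid potentials.*
2. *$t\le C\big(\log(2\,\mathrm{size}(G))\big)^C$ and $t\le C\,\mathrm{ord}(G)^C$.*

*Proof.* Part 1 is Theorem 11.

For part 2, let $q=\max\{q_0,\lceil\log\mathrm{size}(G)\rceil\}$. By Lemma 12 and Theorem 15, $G$ has no $q$-eared grid as a signed minor. Lemma 19 then bounds $t$ by a polynomial in $q$.

Next let $o=\mathrm{ord}(G)$. A $q$-eared grid $H$ has at most $(2|V(H)|)^o$ possible nodes of order at most $o$. This is at most $2^q$ when $q=C'o^2$, for a large enough absolute constant $C'$. The same three results then bound $t$ by a polynomial in $o$. □

**Corollary 21.** *Let $\mathcal G$ be a class of signed graphs.*

1. *Suppose $\mathcal G$ is closed under signed minors. Then all models valid for graphs in $\mathcal G$ have perfect NMRFs of polynomial size iff $\mathcal G$ has bounded balanced treewidth. Otherwise, infinitely many graphs in $\mathcal G$ have $\mathrm{size}(G)\ge2^{n^\delta}$, where $\delta>0$ is an absolute constant.*
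2. *For arbitrary $\mathcal G$, we have $\mathrm{size}(G)\le2^{(\log n)^{O(1)}}$ on $\mathcal G$ iff $\mathrm{btw}(G)\le(\log n)^{O(1)}$ on $\mathcal G$.*

*Proof.* Part 2, and the upper bound in part 1, follow from Theorem 20. If a class closed under signed minors has unbounded balanced treewidth, then by Lemma 19 it contains a $q$-eared grid $H$ for every $q$. This graph has $q^{O(1)}$ vertices. For $q\ge q_0$, Lemma 12 and Theorem 15 give $\mathrm{size}(H)>2^q$. □

### 6.1 REMARKS

#### 6.1.1 Comparison with LP relaxations

Once larger clusters are allowed, the MWSS approach and LP+TRI are incomparable.

In one direction, LP+TRI is not tight on the all-repulsive $K_5$ (Weller, 2016). Any graph whose blocks are balanced or have at most five vertices has balanced treewidth at most 3, so Theorem 11 applies to it.

In the other direction, take a $p\times p$ associative grid with $p$ odd. Join the $j$th and $(p+1-j)$th vertices of the top row by a repulsive edge, for each $j<p/2$. This graph is planar, and exactly two of its faces have an odd number of repulsive edges. Flips, deletions and contractions of associative edges do not increase that number. So the graph has no all-repulsive $K_4$ as a signed minor, since that has four such faces. Its suspension therefore has no odd-$K_5$ minor, and LP+TRI is tight for all valid potentials.

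Yet by Lemmas 12 and 16 and Theorem 15, some valid model on this graph needs $2^{p^{\Omega(1)}}$ nodes in every perfect NMRF. The difference is that tightness concerns only the optimal value, whereas perfection forces the whole optimal face to be integral.

#### 6.1.2 Efficient construction

Fix a class that is closed under signed minors and has bounded balanced treewidth. By Theorems 11 and 15 and Lemma 12, it excludes the $q$-eared grids for some $q$. Each step of the recursion in Lemma 19 can then be carried out in polynomial time, by exhaustive search over separators and sets $S$ of bounded size. Each call that recurses adds to $Z$ a vertex that no other call adds, so there are at most $n$ such calls. The construction of Theorem 11, including the weights, also takes polynomial time. So on the tractable side of Corollary 21(1), the perfect NMRF can be found efficiently.

## 7 CONCLUSIONS

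With arbitrary reparameterizations, the reach of the MWSS approach on binary pairwise models is described by balanced treewidth. The description is exact for polynomial size on classes closed under signed minors, and for quasi-polynomial size on all classes.

Three questions remain. The constant $C$ in Theorem 20 is large, and we have not tried to optimize it. For classes that are not closed under signed minors, our bounds do not locate the threshold for polynomial size. Finally, our lower bound concerns nodes on the original variables, and does not cover reductions that introduce auxiliary variables.

## References

M. Aprile and Y. Faenza (2018). Extended formulations from communication protocols in output-efficient time. arXiv:1811.08529.

E. Boros and P. Hammer (2002). Pseudo-Boolean optimization. *Discrete Applied Mathematics* 123.

C. Chekuri and J. Chuzhoy (2016). Polynomial bounds for the grid-minor theorem. *Journal of the ACM* 63.

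M. Chudnovsky, J. Geelen, B. Gerards, L. Goddyn, M. Lohman and P. Seymour (2006a). Packing non-zero $A$-paths in group-labelled graphs. *Combinatorica* 26.

M. Chudnovsky, N. Robertson, P. Seymour and R. Thomas (2006b). The strong perfect graph theorem. *Annals of Mathematics* 164.

V. Chvátal (1975). On certain polytopes associated with graphs. *J. Combin. Theory B* 18.

E. Demaine, M. Hajiaghayi and K. Kawarabayashi (2010). Decomposition, approximation, and coloring of odd-minor-free graphs. *SODA*.

S. Fiorini, S. Massar, S. Pokutta, H. R. Tiwary and R. de Wolf (2015). Exponential lower bounds for polytopes in combinatorial optimization. *Journal of the ACM* 62.

J. Geelen, B. Gerards, B. Reed, P. Seymour and A. Vetta (2009). On the odd-minor variant of Hadwiger's conjecture. *J. Combin. Theory B* 99.

F. Harary (1953). On the notion of balance of a signed graph. *Michigan Mathematical Journal* 2.

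L. Jaffke, L. Morelle, I. Sau and D. Thilikos (2023). Dynamic programming on bipartite tree decompositions. arXiv:2309.07754.

T. Jebara (2009). MAP estimation, message passing, and perfect graphs. *UAI*.

V. Kaibel and S. Weltge (2015). A short proof that the extension complexity of the correlation polytope grows exponentially. *Discrete & Computational Geometry* 53.

K. Kawarabayashi, R. Thomas and P. Wollan (2020). Quickly excluding a non-planar graph. arXiv:2010.12397.

L. Lovász (1972). Normal hypergraphs and the perfect graph conjecture. *Discrete Mathematics* 2.

N. Robertson and P. Seymour (1991). Graph minors X: Obstructions to tree-decomposition. *J. Combin. Theory B* 52.

N. Robertson and P. Seymour (1995). Graph minors XIII: The disjoint paths problem. *J. Combin. Theory B* 63.

S. Sanghavi, D. Shah and A. Willsky (2009). Message passing for maximum weight independent set. *IEEE Trans. Information Theory* 55.

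C. Thomassen (1988). On the presence of disjoint subgraphs of a specified type. *Journal of Graph Theory* 12.

A. Weller (2015). Revisiting the limits of MAP inference by MWSS on perfect graphs. *AISTATS*.

A. Weller (2016). Characterizing tightness of LP relaxations by forbidding signed minors. *UAI*.

A. Weller and T. Jebara (2013). On MAP inference by MWSS on perfect graphs. *UAI*. arXiv:1309.6872.

A. Weller, M. Rowland and D. Sontag (2016). Tightness of LP relaxations for almost balanced models. *AISTATS*.

M. Yannakakis (1991). Expressing combinatorial optimization problems by linear programs. *J. Computer and System Sciences* 43.
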